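# A short proof of a corrected limit theorem for log-density in scale-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huh and Park (2015) state that the local likelihood estimator of a log-density or of one of its derivatives, centered at its mean, has a Gaussian process limit over compact ranges of location and bandwidth. We show that their covariance formula is incorrect and that the mean need not exist. We then give an elementary proof of the corrected theorem. For the Gaussian kernel, it covers every polynomial degree and every density for which the fitted coefficients have finite means at one sample size, location and bandwidth. Other kernels are covered under smoothness and positivity conditions.

*Keywords:* Local likelihood; Log-density estimation; Scale-space; Weak convergence

## 1. Introduction

The features seen in a kernel estimate depend on the bandwidth. SiZer (Chaudhuri and Marron, 1999) therefore examines a range of bandwidths at once, and its theory treats the estimator as a random surface indexed by location and scale. Chaudhuri and Marron (2000) established weak convergence of such surfaces. Huh and Park (2015) stated the analogous result, with a companion result for the supremum, for the log-density estimator of Loader (1996). Their argument uses a linear approximation, Lindeberg's condition and the tightness criterion of Bickel and Wichura (1971). For the supremum it refers to Chaudhuri and Marron (2000).

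Our aim is a simpler proof. The printed statement is false, so we prove it with the covariance corrected and the existence of the mean made explicit. The estimator, the centering, the rate and the index set are unchanged. For the Gaussian kernel, which Huh and Park adopt, we assume only that the fitted coefficients are integrable at one sample size, location and bandwidth.

The proof rests on one random variable, a weighted $L^2$ distance $D_n$ between the empirical and true distribution functions. The binomial variance gives $ED_n^2=O(1/n)$. Path by path, $D_n$ bounds the modulus of continuity of the linear term, and when it is small, $D_n^2$ bounds the linearization error. No chaining, entropy bound or moment criterion for tightness is needed. A separate lemma justifies centering at the mean, a step absent from the original argument.

Several ingredients are borrowed. Hjort and Jones (1996) identified the correct target for fixed bandwidth and obtained the normal limit at a single point. Integration by parts against the empirical distribution function goes back to Nadaraya (1965) and Schuster (1969). We use concavity as in Hjort and Pollard (1993, Lemma 2), and a median over blocks as in the median-of-means method (Nemirovsky and Yudin, 1983).

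Section 2 defines the estimator and explains the corrections. Section 3 proves the theorems, and the Appendix discusses their assumptions.

## 2. Log-density estimation in scale-space

### 2.1. The estimator

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and empirical distribution function $F_n$. Fix integers $0\le m\le p$ and compact intervals $H\subset(0,\infty)$ and $I\subset\mathbb R$. For $t=(h,x)\in T=H\times I$, put $K_t(u)=K((u-x)/h)$. Throughout, $K$ is bounded, continuous and non-negative, and $\mu_t=\int_0^1K_t>0$ on $T$. Integrals with no indicated measure are with respect to $du$.

Let $\mathcal P$ be the space of polynomials of degree at most $p$, with norm $\|P\|=\max_{[0,1]}|P|$. The local log-likelihood of a distribution $G$ is

$$L_t(P;G)=\int K_tP\,dG-\int_0^1K_te^P,\qquad P\in\mathcal P.$$

It is strictly concave. We call its maximizer, if there is one, the *fit* of $G$ at $t$. The fit satisfies

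$$\int K_tQ\,dG=\int_0^1K_tQe^P\qquad\text{for all }Q\in\mathcal P.\tag{2.1}$$

Write $\hat P_t$ and $P_t$ for the fits of $F_n$ and $F$, and set

$$\hat g_h^{(m)}(x)=\hat P_t^{(m)}(x),\qquad \bar g_h^{(m)}(x)=P_t^{(m)}(x),\qquad U_n(t)=n^{1/2}\big[\hat g_h^{(m)}(x)-E\hat g_h^{(m)}(x)\big].$$

### 2.2. Two counterexamples

Let $z_t(u)=(1,v,\dots,v^p)^\top$ with $v=(u-x)/h$, let $S_t=\int_0^1z_tz_t^\top K_t$, and let $\boldsymbol e_j$ be the $j$th unit vector. Huh and Park use the weights

$$W_m(t,u)=h^m\boldsymbol e_{m+1}^\top\big\{S_t^{-1}z_t(u)K_t(u)/f(x)-\boldsymbol e_1\big\}.$$

Their assumptions (A.1)–(A.3) require that $(\log f)^{(p+1)}$ be uniformly continuous on $I$, that $\inf_If>0$, and that $S_t$ be invertible. Assumptions (A.4) and (A.5) are a covariance condition and a Lyapunov-type condition on $W_m$. Assumption (A.6) gives $\partial_h\partial_xW_m$ a square integrable envelope, and (A.7), added for the supremum, does the same for $\partial_hW_m$ and $\partial_xW_m$.

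They assert that $U_n$ has a Gaussian limit with covariance $\operatorname{Cov}\{W_m(s,X_1),W_m(t,X_1)\}$. Here we read the difference printed in (A.4) as a product, as their proof does.

*The covariance is incorrect.* Take $p=m=0$ and $K=\phi$, the standard normal density. If $f$ is smooth and positive on $I$, the weights and their derivatives are bounded, so (A.1)–(A.7) hold. Now $\hat g_h(x)=\log(\int K_t\,dF_n/\mu_t)$. By the delta method, any weak limit of $U_n(t)$ has variance

$$\frac{\operatorname{Var}K_t(X_1)}{\{EK_t(X_1)\}^2},\qquad\text{whereas}\qquad \operatorname{Var}W_0(t,X_1)=\frac{\operatorname{Var}K_t(X_1)}{\{f(x)\mu_t\}^2}.$$

For their simulation density, proportional to $\phi(6(u-1/2))$ on $[0,1]$, we have $EK_t(X_1)<f(x)\mu_t$ at the mode $x=1/2$, for every $h$. The variances also differ for $f=\phi$ at $t=(1,0)$, where $EK_t(X_1)=1/(2\sqrt\pi)>\phi(0)/2>f(0)\mu_t$. The error lies in their Lemma 1, which expands around the constant $\log f(x)$, although for fixed $h$ the fit converges to $P_t$.

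*The estimator need not exist.* Let $p\ge1$. If all observations exceed $1$, then (2.1) fails for $Q(u)=1-u$. If all are negative, it fails for $Q(u)=u$. Hence, for $p\ge1$, almost sure existence of the fit forces $f$ to be concentrated on $[0,1]$. For every $p$, taking $Q=1$ shows that it also forces $K_t(X_1)>0$ almost surely.

## 3. Asymptotic results

Let $J$ be the smallest closed interval containing $[0,1]$ and the support of $f$. We use three assumptions.

**(B.1)** $K$ is locally Lipschitz, and continuously differentiable outside a finite set. There is an integrable function $\rho$ on $J$ such that $|(K_tQ)'|\le\|Q\|\rho$ almost everywhere on $J$, for each $t\in T$ and $Q\in\mathcal P$.

**(B.2)** There are $a>0$ and $r\ge1$ such that $K_t\ge aK_s^r>0$ on $J$ for all $s,t\in T$.

**(B.3)** For some $n_0$ and some $t_0\in T$, the fit of $F_{n_0}$ at $t_0$ exists almost surely and its norm has finite mean.

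The Gaussian kernel satisfies (B.1) and (B.2) for every $f$, with $r=2(\max H/\min H)^2$. When $J$ is bounded, so does every positive, continuously differentiable kernel. Assumption (B.3) supplies the integrability needed to speak of the estimator's mean. Under (B.2), it holds for every bounded density on $[0,1]$, as shown in the Appendix.

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $t$, the sample or the polynomial being bounded. Write $\nu_n(w)=\int w\,d(F_n-F)$.

Weak convergence takes place in $C(T)$ with the supremum norm. We use the multivariate central limit theorem, Slutsky's lemma, the continuous mapping theorem, and the fact that a tight sequence in $C(T)$ converges weakly if its finite-dimensional distributions do (Prohorov's theorem; see Billingsley, 1999).

**Lemma 1.** *Assume* (B.1). *There are random variables $D_n\ge0$ such that*

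$$ED_n^2\le C/n,\qquad |\nu_n(K_tQ)|\le CD_n\|Q\|\quad(t\in T,\ Q\in\mathcal P).\tag{3.1}$$

*If $t\mapsto Q_t\in\mathcal P$ is continuous and $w_t=K_tQ_t$, then $n^{1/2}\nu_n(w_t)$ converges weakly to a centered Gaussian process with covariance $\operatorname{Cov}\{w_s(X_1),w_t(X_1)\}$.*

**Proof.** Put $D_n^2=\int_J\rho\,(F_n-F)^2$. Since $E\{F_n(u)-F(u)\}^2\le1/(4n)$, the first bound holds.

A locally Lipschitz function $w$ with $|w'|\le A\rho$ is bounded on $J$. Integration by parts and the Cauchy–Schwarz inequality give

$$|\nu_n(w)|=\Big|\int_Jw'\,(F_n-F)\Big|\le\Big(A\int_J|w'|\Big)^{1/2}D_n.$$

Taking $w=K_tQ$ proves the second bound. Taking $w=w_t-w_s$ gives

$$|\nu_n(w_t)-\nu_n(w_s)|\le CD_n\Big(\int_J|w_t'-w_s'|\Big)^{1/2}.$$

The last integral is non-random and tends to zero as $s\to t$, by dominated convergence. Thus, on the event $\{n^{1/2}D_n\le b\}$, the path of $n^{1/2}\nu_n(w_t)$ lies in a bounded equicontinuous family that does not depend on $n$. This event has probability at least $1-C/b^2$, so the Arzelà–Ascoli theorem gives tightness. The central limit theorem gives the finite-dimensional limits. ∎

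We next record a simple principle. If a concave function on $\mathcal P$ is smaller at every point of a sphere than at its center, then it has a maximizer inside the sphere. Indeed, concavity keeps it below its central value everywhere outside.

Apply this to small spheres around a fit. The likelihoods are jointly continuous in $P$, $t$ and the data, so the fit persists and moves continuously under small changes of $t$ and the data. In particular, the samples for which $\hat P_t$ exists throughout $T$ form an open set. Outside that set we put $\hat P_t\equiv0$, which makes the estimator a random element of $C(T)$.

Suppose that $P_t$ exists for all $t\in T$. The corrected weight is $w_t=K_tQ_t$, where

$$Q_t=\frac{m!}{h^m}\,\boldsymbol e_{m+1}^\top\Big(\int_0^1z_tz_t^\top K_te^{P_t}\Big)^{-1}z_t.\tag{3.2}$$

Up to an additive constant, this is $W_m$ with $f(x)$ replaced by $e^{P_t}$ inside the integral and $h^m$ replaced by $m!/h^m$. Both $P_t$ and $Q_t$ are continuous in $t$. Expanding $\Delta$ in the basis $z_t$ shows that

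$$\int_0^1w_te^{P_t}\Delta=\Delta^{(m)}(x)\qquad\text{for all }\Delta\in\mathcal P.\tag{3.3}$$

**Lemma 2.** *Assume* (B.1), *and suppose that $P_t$ exists for all $t\in T$. There is $c_0>0$ such that, on $\{D_n<c_0\}$, the fit of $F_n$ exists for all $t$ and*

$$R_n:=\sup_{t\in T}\big|\hat g_h^{(m)}(x)-\bar g_h^{(m)}(x)-\nu_n(w_t)\big|\le CD_n^2.$$

**Proof.** By compactness, $\int_0^1K_te^{P_t}\Delta^2\ge c\|\Delta\|^2$. Also, $y^2/3\le e^y-1-y\le y^2$ for $|y|\le1$. Hence (2.1) and (3.1) give, for $\|\Delta\|\le1$,

$$\begin{aligned}L_t(P_t+\Delta;F_n)-L_t(P_t;F_n)&=\nu_n(K_t\Delta)-\int_0^1K_te^{P_t}(e^\Delta-1-\Delta)\\&\le CD_n\|\Delta\|-c\|\Delta\|^2.\end{aligned}$$

Let $c_0=c/C$ for these constants. If $D_n<c_0$, the bound is negative on the unit sphere, so the fit $\hat P_t=P_t+\Delta$ exists with $\|\Delta\|<1$. At this $\Delta$ the left side is non-negative, so $\|\Delta\|\le D_n/c_0$.

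Subtract the equations (2.1) for $F_n$ and $F$, with $Q=Q_t$. By (3.3),

$$\nu_n(w_t)=\int_0^1w_te^{P_t}(e^\Delta-1)=\Delta^{(m)}(x)+\int_0^1w_te^{P_t}(e^\Delta-1-\Delta).$$

The last term is at most $C\|\Delta\|^2$ in absolute value. ∎

These two lemmas suffice when the estimator is centered at $\bar g_h^{(m)}$. To center it at its mean, we must also control the rare samples with $D_n\ge c_0$.

**Lemma 3.** *Assume* (B.1)–(B.3). *Then $P_t$ exists for all $t\in T$. For all large $n$, the fit of $F_n$ almost surely exists throughout $T$, and $B_n=\sup_t\|\hat P_t\|$ satisfies $EB_n^4\le C$.*

**Proof.** Form $k=\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ observations. Let $Y_j$ be one plus the norm of the fit of block $j$ at $t_0$, and let $Y$ be the $\lceil k/2\rceil$th smallest of the $Y_j$. At least half of the $Y_j$ are at least $Y$, so $Y\le\prod_jY_j^{2/k}$. For $q=8p+8$ and $k\ge2q$, independence and Jensen's inequality give

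$$EY^q\le\big(EY_1^{2q/k}\big)^k\le(EY_1)^{2q}.$$

It therefore suffices to show that the fits exist and that $B_n\le CY^{2p+2}$. Call block $j$ *good* if $Y_j\le Y$. The good blocks contain at least a quarter of the sample.

*Case $p=0$.* Every distribution $G$ on $J$ has the fit $\log(\int K_t\,dG/\mu_t)\le C$. The empirical distribution $G$ of a good block satisfies $\int K_{t_0}\,dG\ge ce^{-Y}$. By (B.2) and Jensen's inequality, $\int K_t\,dG\ge ce^{-rY}$. Summing over good blocks gives the same bound for $F_n$, so $B_n\le CY$.

*Case $p\ge1$.* By Section 2.2, $J=[0,1]$, and so $c\le K_t\le C$ on $J$. All maxima below are over $[0,1]$. We use the inequality

$$\int_0^1|Q|e^P\ge c\,e^{\max P}(1+\|P\|)^{-p-1}\|Q\|,\qquad P,Q\in\mathcal P.\tag{3.4}$$

To prove it, note that $\|P'\|\le C\|P\|$. Thus $P\ge\max P-C$ on some interval $[u,u+\ell]\subset[0,1]$ of length $\ell=(1+\|P\|)^{-1}$. By rescaling and equivalence of norms on $\mathcal P$,

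$$\int_u^{u+\ell}|Q|\ge c\ell\sum_{j=0}^p\ell^j|Q^{(j)}(u)|\ge c\ell^{p+1}\|Q\|,$$

which gives (3.4).

We claim that if a distribution $G$ on $[0,1]$ satisfies, for some $\kappa\in(0,1]$,

$$\int Q\,dG\ge\kappa\|Q\|\quad\text{for all }Q\in\mathcal P\text{ that are non-negative on }[0,1],\tag{3.5}$$

then its fit exists at every $t$ and has norm at most $C\kappa^{-2}$.

Put $M=\max P^+$. Applying (3.5) to $M-P$ gives $\int K_tP\,dG\le CM-c\kappa\|P\|$. If $M>0$, then (3.4) gives $\int_0^1K_te^P\ge be^M$ with $b=c(1+\|P\|)^{-p-1}$, and $CM-be^M\le C\log(C/b)$. Whether or not $M>0$, we obtain

$$L_t(P;G)\le C+C\log(1+\|P\|)-c\kappa\|P\|.$$

The right side tends to $-\infty$ as $\|P\|\to\infty$, so a maximizer $P$ exists. Since $L_t(P;G)\ge L_t(0;G)\ge-C$, it satisfies $\kappa(1+\|P\|)\le C(1+\|P\|)^{1/2}$. This proves the claim.

The claim applies to $F$, because $\int|Q|\,dF$ is a norm on $\mathcal P$. Now let $G$ be the empirical distribution of a good block and $P$ its fit at $t_0$. Equation (2.1) with $Q=1$ gives $e^{\max P}\ge c$. For $Q\ge0$, (2.1) and (3.4) then give

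$$\int Q\,dG\ge c\int K_{t_0}Q\,dG=c\int_0^1K_{t_0}Qe^P\ge cY^{-p-1}\|Q\|.$$

Summing over good blocks shows that $F_n$ satisfies (3.5) with $\kappa=cY^{-p-1}$. Hence its fits exist and $B_n\le CY^{2p+2}$. ∎

Theorems 1(ii) and 2 below are the corrected forms of the two theorems of Huh and Park. Theorem 1(i) applies even when the estimator has no mean.

**Theorem 1.** *Let $0\le m\le p$ and assume* (B.1).

(i) *If $P_t$ exists for all $t\in T$, then $n^{1/2}\{\hat g_h^{(m)}(x)-\bar g_h^{(m)}(x)\}$ converges weakly in $C(H\times I)$ to a centered Gaussian process $Z$ with*

$$EZ(s)Z(t)=\operatorname{Cov}\{w_s(X_1),w_t(X_1)\},$$

*where $w_t=K_tQ_t$ is given by* (3.2).

(ii) *If* (B.2) *and* (B.3) *hold, then $P_t$ exists for all $t\in T$, the process $U_n$ is well defined for large $n$, and $U_n$ converges weakly in $C(H\times I)$ to $Z$.*

**Proof.** By (3.1), $\Pr(D_n\ge c_0)\le C/n$ and $D_n^2=O_P(1/n)$. Lemma 2 therefore gives $n^{1/2}R_n\to0$ in probability, and Lemma 1 proves (i).

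For (ii), Lemma 3 supplies the fits. On $\{D_n\ge c_0\}$ we have $R_n\le C(1+B_n+D_n)$ and $D_n\le D_n^2/c_0$. Together with Lemma 2, this gives

$$R_n\le CD_n^2+C(1+B_n)\mathbf 1\{D_n\ge c_0\}.$$

By Hölder's inequality and Lemma 3, $ER_n\le Cn^{-1}+Cn^{-3/4}$. Since $E\nu_n(w_t)=0$,

$$\sup_{t\in T}\big|E\hat g_h^{(m)}(x)-\bar g_h^{(m)}(x)\big|\le ER_n=o(n^{-1/2}).$$

The mean is continuous in $t$ by dominated convergence, so (ii) follows from (i). ∎

**Theorem 2.** *Under* (B.1)–(B.3), *$\sup_{H\times I}|U_n|$ converges in distribution to $\sup_{H\times I}|Z|$, which is almost surely finite.*

**Proof.** The process $Z$ takes values in $C(H\times I)$, on which the supremum norm is finite and continuous. Apply the continuous mapping theorem. ∎

## Appendix

The proofs above do not depend on this appendix, which concerns the scope of the assumptions.

*Bounded densities.* Assume (B.2), and let $f$ be a bounded density on $[0,1]$. We verify (B.3). For $p=0$ the fit is bounded. For $p\ge1$, split $n_0=4p(p+1)$ observations into $4p$ groups of size $p+1$. Let $\delta_j$ be the smallest distance between two points of group $j$. Boundedness of $f$ gives $\Pr(\delta_j\le y)\le Cy$, so $E\delta_j^{-1/2}<\infty$.

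Lagrange interpolation gives $\|Q\|\le\delta_j^{-p}\sum_i|Q(X_i)|$, where the sum is over group $j$. Thus $F_{n_0}$ satisfies (3.5) with $\kappa=\delta_j^p/n_0$, for each $j$. By the claim in the proof of Lemma 3, which uses only $c\le K_t\le C$ on $[0,1]$, the fit exists and has norm at most

$$C\min_j\delta_j^{-2p}\le C\prod_{j=1}^{4p}\delta_j^{-1/2}.$$

This is integrable by independence.

*The original smoothness conditions.* Assumption (B.1) may be replaced throughout by (A.1)–(A.7) for $m=0,\dots,p$, with the finite variances implicit in (A.4). Let $W=(W_0,\dots,W_p)^\top$ and let $(h_*,x_*)$ be the lower corner of $T$. As in the usual proof of a Sobolev embedding, write, suppressing $u$,

$$W(h,x)=W(h_*,x_*)+\int_{h_*}^h\partial_hW(\eta,x_*)\,d\eta+\int_{x_*}^x\partial_xW(h_*,y)\,dy+\int_{h_*}^h\!\int_{x_*}^x\partial_h\partial_xW(\eta,y)\,dy\,d\eta.$$

Apply $\nu_n$, moving it inside the integrals by Fubini's theorem. Define $D_n^2$ as $|\nu_nW(h_*,x_*)|^2$ plus the squared $L^2$ norms of the three resulting integrands over $H$, $I$ and $T$. The envelope conditions give $ED_n^2\le C/n$, and the Cauchy–Schwarz inequality gives

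$$|\nu_nW(t)|\le CD_n,\qquad|\nu_nW(t)-\nu_nW(s)|\le CD_n|t-s|^{1/2}.$$

Each $K_tQ$ is a linear combination of $1,W_0,\dots,W_p$, with coefficients linear in $Q$ and continuous in $t$. Lemma 1 follows as before. The representation also gives $W$ a square integrable envelope, so $L_t(P;F)$ is finite and continuous. These were the only uses of (B.1).

We make no claim for kernels satisfying neither set of smoothness conditions. For kernels that fail (B.2), we prove only Theorem 1(i).
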